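# Computational Limits on Explicit Bounds for the Entropy of Graphon Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the entropy of a graphon model can be computed from its parameters. For a piecewise constant graphon on $[0,1]^d$ with polynomially many polytope pieces, the explicit bounds of Loehde-Woolard and Meyer determine the entropy of the $n$-node graph to within $O(dn\log n)$ bits. We show that, if the Ring-LWE problem is subexponentially hard, no bounds computable in polynomial time improve on this by more than a constant factor. For $d=1$ the hard instances are stochastic block models. We also show, with no assumption, that estimating the entropy of a stochastic block model to within one bit, or to within $n^{1-\varepsilon}$ bits, is complete for logspace statistical zero knowledge. The main ideas are given in the text and the full proofs in the appendices.

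**Keywords:** network entropy, graphon, stochastic block model, hardness of approximation, statistical zero knowledge

## 1 Introduction

The entropy of a random graph model is the number of bits needed to store a sample from it, and so it is the benchmark for graph compression [8]. Its asymptotic behavior has been studied for the stochastic block model (SBM) [1], for hard and soft random geometric graphs [21, 4], and for general graphon models [14]. Loehde-Woolard and Meyer [15] recently sought formulae that can be evaluated at a given number of nodes $n$. For piecewise Hölder graphons with polytope domain they obtain upper and lower bounds that differ by $O(n\log n)$. They compare these with a numerical estimate for the SBM, which takes exponential time and stops at 20 nodes. This raises the question of how good an explicit bound can be, where we take *explicit* to mean computable in polynomial time from $n$ and the parameters. In this paper we answer the question up to a constant factor for piecewise constant graphons with polynomially many pieces. Under a standard assumption from lattice cryptography, the gap in [15] has the optimal order, both in $n$ and in the dimension of the latent space. We also determine the exact complexity of finer estimates for the SBM.

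The closest earlier work concerns distributions sampled by circuits. Comparing their entropies is complete for statistical zero knowledge [11], and Dvir et al. [9] prove the logspace analogue for cubic polynomial maps. Lattice problems give hardness for shallow circuits, including with large entropy gaps [10, 7]. These results do not apply to graphon models, and we know of no earlier hardness result for approximating their entropy. A circuit has each input in a prescribed place. In an SBM the nodes are independent and identically distributed, each edge sees only two of them, and the whole table of edge probabilities is given to the algorithm. Moreover, the community labels carry only $O(n\log n)$ bits in total, so our reduction can afford only a constant factor of overhead.

Section 2 collects the background. Section 3 states the two hardness results, and Section 4 gives a simple estimator that complements them. We conclude in Section 5. The hardness results are proved in Appendices A and B.

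## 2 Background

Graphs are simple and have vertex set $[n]=\{1,\dots,n\}$. Logarithms are to base 2, and $h$ is the binary entropy function.

### 2.1 Random Graphs and Graphons

A graphon on $[0,1]^d$ is a symmetric measurable function $W:[0,1]^d\times[0,1]^d\to[0,1]$. The graph $G(n,W)$ is formed by drawing independent uniform points $X_1,\dots,X_n$ and joining each pair $i,j$ independently with probability $W(X_i,X_j)$. We call $W$ a *box graphon with $T$ pieces* if its domain is partitioned into $T$ products of intervals, on each of which $W$ is constant. Such a graphon is piecewise Hölder with polytope domain in the sense of [15].

In the model $\mathrm{SBM}(n,v,\Phi)$, the $X_i$ are drawn from a distribution $v$ on $k$ communities, and $i,j$ are joined with probability $\Phi_{X_iX_j}$. This is a box graphon model with $d=1$ and $T=k^2$.

### 2.2 Entropy and Graphs

For $G=G(n,W)$ and $X=(X_1,\dots,X_n)$ we have
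$$H(G)=\binom n2\iint h(W(x,y))\,dx\,dy+I(X;G).\tag{1}$$
For a box graphon the integral is a finite sum, so the difficulty lies in the mutual information. The following is the main result of [15], specialized to box graphons with a discretization of order $n^{\tau+1}$.

**Proposition 1 (Loehde-Woolard and Meyer [15]).** *Fix $d\ge1$ and $\tau\ge1$. For box graphons on $[0,1]^d$ with at most $n^\tau$ pieces,*
$$0\le I(X;G)\le(\tau+1)\,dn\log n+O(n).$$

### 2.3 Entropy and Computation

An algorithm receives $n$ in unary, together with the list of boxes and values, or with $v$ and $\Phi$. All parameters are rational. The algorithm may be randomized, and it *estimates* a quantity within $\eta$ if its error is at most $\eta$ with probability at least $2/3$. Taking medians raises this probability as needed.

For a map $f:\mathbb F_2^t\to\mathbb F_2^{l}$, let $H(f)$ be the entropy of its output on a uniform input. The map is *cubic* if its coordinates are given as polynomials of degree at most 3. The class $\mathsf{SZK_L}$ consists of the problems having statistical zero-knowledge proofs whose verifier and simulator run in logarithmic space. It contains graph isomorphism and quadratic residuosity [9].

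**Proposition 2 (Dvir et al. [9], using [13, 3]).** *Estimating $H(p)$ within an additive constant for cubic $p$ is complete for $\mathsf{SZK_L}$. Moreover, given branching programs for the coordinates of a map $f$, one can compute in polynomial time a cubic map $p$ and an integer $t'$ with $H(p)=H(f)+t'$.*

Our first result uses the subexponential hardness of the Ring-LWE problem of Lyubashevsky, Peikert and Regev [16, 17], with one sample and a polynomial modulus. Write $\mathcal R_q=\mathbb F_q[\theta]/(\theta^m+1)$.

**Assumption R.** *There is $\delta>0$ with the following property. For each power of two $m$ there are an integer $\beta\ge1$, a prime $q\equiv1\pmod{2m}$ with $(4m\beta)^{12}\le q\le m^{O(1)}$, and a distribution $\chi$ on elements of $\mathcal R_q$ with coefficients in $[-\beta,\beta]$, such that no randomized algorithm that is given $m,q$ and runs in time $2^{m^\delta}$ distinguishes $(a,b)$ from $(a,az+z')$ with advantage $1/2$ for all large $m$. Here $a,b$ are uniform in $\mathcal R_q$, $z,z'\sim\chi$, and all four are independent.*

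For the usual choices of $\chi$, the best known algorithms take time $2^{\Omega(m)}$. Some assumption is needed, since if $\mathsf P=\mathsf{NP}$ then the probability of a sampled graph, and hence the entropy, can be approximated in polynomial time [20].

## 3 Hardness of Estimating the Entropy of Piecewise Constant Graphons

The bound in Proposition 1 ignores the values of $W$ and the arrangement of its pieces. One might expect to do much better by inspecting them. Our main result says that, in the worst case, no efficient method can.

**Proposition 3.** *Under Assumption R there is $c>0$, depending only on $\delta$, such that the following holds for every integer $d\ge1$ and rational $\varepsilon\in(0,1]$. No polynomial-time algorithm estimates $H(G(n,W))$ within*
$$c\,\varepsilon\,d\,n\log n$$
*for all large $n$ and all $\{0,1\}$-valued box graphons on $[0,1]^d$ with at most $n^{2+2\varepsilon}$ pieces. For $d=1$ this remains true when the input is an SBM with a $\{0,1\}$-valued matrix and $k\le n^{1+\varepsilon}$ communities.*

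Take $\varepsilon=1/2$. Any valid pair of explicit upper and lower bounds must differ by more than $c\,dn\log n$ on some graphons with at most $n^3$ pieces, for arbitrarily large $n$. Otherwise their midpoint would be a forbidden estimate. On the same class, the bounds of Proposition 1 differ by $(4+o(1))\,dn\log n$. They are therefore optimal among explicit bounds, up to a factor that depends on neither $n$ nor $d$.

The proof starts from a linear map that loses either almost none or a constant fraction of the information in its input, with the two cases indistinguishable under Assumption R. This is the lossy function technique of [19, 12], applied to the compact knapsack function of [18]. The fast Fourier transform splits the map into a bounded number of layers of small gates. Each gate is represented by nodes that hold random inputs for it, and the graph reveals essentially only the discrepancies between adjacent gates.

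Three difficulties arise. A gate may be sampled several times, which is harmless by linearity. It may not be sampled at all, which costs only a small fraction of the entropy. Finally, an edge carries one bit while a discrepancy is an element of $\mathbb F_q$, so we compare values digit by digit through relay nodes. Each step has constant overhead. The details are in Appendix A.

### 3.1 Completeness for the Stochastic Block Model

At finer accuracy we can identify the complexity of the problem with no assumption.

**Proposition 4.** *Fix $\varepsilon\in(0,1]$. The following problems are equivalent under polynomial-time Turing reductions:*

1. *estimating $H(p)$ within one bit, for a cubic map $p$;*
2. *estimating the entropy of $\mathrm{SBM}(n,v,\Phi)$ within one bit;*
3. *estimating the entropy of $\mathrm{SBM}(n,v,\Phi)$ within $n^{1-\varepsilon}$ bits, when $k\le n$.*

*In particular, the last two problems are complete for $\mathsf{SZK_L}$ under such reductions.*

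Here the map to be simulated is nonlinear, so repeated inputs are no longer harmless. We build a model that reveals nothing if it receives too few input nodes, everything if it receives too many, and the value of the map if it receives exactly the right number. The last event has inverse polynomial probability, and the other two cancel against a reference model. The construction uses secret sharing for monotone formulae [6]. It is close in spirit to protocols in which an unknown subset of the parties takes part [5]. The proof is in Appendix B.

## 4 Estimation by Simulation

The Monte Carlo estimator of [15] sums over all labelings of a sampled graph. If all labels but one are revealed, the sum has only $k$ terms. The following elementary observation shows that this loses at most a factor of two in $I(X;G)$.

Add a node $0$ to an SBM. Let $O_j$ consist of $X_j$ and the indicator of the edge $0j$, and put $\Gamma_l=I(X_0;O_1,\dots,O_l)$.

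**Proposition 5.** *For every SBM with $n\ge2$,*
$$\tfrac12 n\Gamma_{n-1}\le I(X;G)\le n\Gamma_{n-1}.$$
*The quantity $n\Gamma_{n-1}$ can be estimated within $\eta$ in time polynomial in the input size and $1/\eta$.*

*Proof.* By independence of the labels, $I(X;G)=\sum_i I(X_i;G,X_1,\dots,X_{i-1})$. Revealing all the other labels raises the $i$-th term to $\Gamma_{n-1}$. Keeping only the edges from $i$ to earlier nodes lowers it to $\Gamma_{i-1}$. The increments
$$\Gamma_l-\Gamma_{l-1}=H(O_l\mid O_1,\dots,O_{l-1})-H(O_1\mid X_0)$$
are non-increasing, so $\Gamma_l\ge l\,\Gamma_{n-1}/(n-1)$ for $l\le n-1$. Summing gives the lower bound.

The posterior of $X_0$ given $O_1,\dots,O_{n-1}$ takes $O(nk)$ operations to compute. Its entropy lies in $[0,\log k]$ and has mean $H(v)-\Gamma_{n-1}$. By Hoeffding's inequality, $O((n\log k/\eta)^2)$ samples suffice. ∎

For the block models in Proposition 3 we have $H(G)=I(X;G)\le n\log k\le2n\log n$. Thus the second term of (1) can be approximated within a factor of two, up to a small additive error, while under Assumption R neither it nor $H(G)$ has a polynomial-time approximation scheme.

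## 5 Concluding Discussion

We have shown, under Assumption R, that a gap of order $dn\log n$ is unavoidable for efficiently computable bounds on the entropy of graphons with polynomially many pieces. We have also shown that accurate estimation for the SBM is $\mathsf{SZK_L}$-complete. Both are worst-case statements in which the number of pieces grows with $n$, so they do not preclude sharper formulae for a fixed graphon.

Our constant $c$ is small, and we do not know whether the factor of two in Proposition 5 is optimal. Proposition 3 also uses more communities than nodes. It would be interesting to know whether error $o(n\log n)$ is attainable in polynomial time when $k\le n$.

## Appendix A. Proof of Proposition 3

### A.1 Templates

Both reductions describe an SBM by a *template*. A template has $R$ *roles*. Each role has a positive rational *rate* and a finite set of *contents*, and the rates sum to an integer $n_0$. A symmetric rule gives the edge probability of two nodes from their roles and contents. Probabilities that we do not specify are zero.

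Given an integer $N$, put $n=Nn_0$. Each of $n$ nodes independently chooses a uniform *copy* in $[N]$, a role with probability proportional to its rate, and a uniform content for that role. Nodes in the same copy are joined according to the rule, and nodes in different copies are never joined. This is an SBM whose communities are the triples (copy, role, content). A node falls in a given copy and a given role of rate $\lambda$ with probability $\lambda/n$.

The *layout* $\mathsf L$ lists the copy and role of every node. Let $\Pi$ be the layout with the names of the copies forgotten, so that it records the roles and a partition of $[n]$. Let $G_1$ be the subgraph on copy 1.

**Lemma 1.** $H(G)=H(\Pi)+N\,H(G_1\mid\mathsf L)-H(\Pi\mid G)$.

*Proof.* The law of $G$ given $\mathsf L$ depends only on $\Pi$, and the subgraphs on the copies are independent given $\mathsf L$. By symmetry, $H(G\mid\Pi)=N\,H(G_1\mid\mathsf L)$. Now expand $H(G,\Pi)$ in two ways. ∎

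### A.2 A Lossy Linear Map

Take $m,q,\beta$ as in Assumption R and let $B=\lfloor q^{1/3}/(2m)\rfloor$. Let $x_1,x_2,x_3\in\mathcal R_q$ have independent coefficients, uniform in $\{0,\dots,B-1\}$. For fixed $a,b\in\mathcal R_q$ define
$$\Psi(a,b)=H(x_1,x_2,x_3\mid x_1+ax_2+bx_3).$$
Note that $\Psi(0,0)=2m\log B$. The next lemma follows the usual lossiness and regularity arguments [12, 17].

**Lemma 2.** *If $b=az+z'$ and $z,z'$ have coefficients in $[-\beta,\beta]$, then $\Psi(a,b)\ge\frac1{12}m\log q$. If $a,b$ are independent and uniform, then $\Psi(a,b)\le5m$ with probability at least $1-2^{-m}$.*

*Proof.* In the first case the output is $(x_1+z'x_3)+a(x_2+zx_3)$. Each coefficient of either bracket takes at most $4m\beta B$ values. Since $B\ge q^{1/3}/(4m)$,
$$\Psi(a,b)\ge3m\log B-2m\log(4m\beta B)\ge\tfrac13m\log q-3m\log(4m\beta)\ge\tfrac1{12}m\log q.$$

For the second case, let $Q$ be the set of integer polynomials of degree less than $m$ with coefficients in $(-B,B)$. Let $\kappa$ count the triples in $Q^3$ with $g_1+ag_2+bg_3=0$ in $\mathcal R_q$. Every fiber of the map has at most $\kappa$ elements, so $\Psi(a,b)\le\log\kappa$.

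The polynomial $\theta^m+1$ has $m$ distinct roots in $\mathbb F_q$. For a set $Z$ of $\zeta m$ roots, let $Q_Z$ consist of the elements of $Q$ vanishing on $Z$. Suppose a nonzero integer polynomial $g$ of degree less than $m$ vanishes on $Z$. Multiplication by $g$ in $\mathbb Z[\theta]/(\theta^m+1)$ is a nonsingular integer matrix, because $\theta^m+1$ is irreducible over $\mathbb Q$. Its corank modulo $q$ is at least $|Z|$. Its determinant therefore satisfies $q^{|Z|}\le|\det|\le(m\|g\|_\infty)^m$. Distinct elements of $Q_Z$ are thus at distance at least $q^\zeta/m$ in the maximum norm, and
$$|Q_Z|\le(1+2Bmq^{-\zeta})^m\le(1+q^{1/3-\zeta})^m.$$

Given a triple in $Q^3$, let $Z$ be the set of roots at which both $g_2$ and $g_3$ vanish. The triple is counted by $\kappa$ with probability $q^{|Z|-m}$ if $g_1\in Q_Z$, and with probability zero otherwise. Hence
$$\mathbb E\kappa\le\sum_Z\big[q^{\zeta-1}(1+q^{1/3-\zeta})^3\big]^m\le2^m8^m.$$
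Markov's inequality completes the proof. ∎

Fix an integer $r\ge3$ with $r>1/\delta$, and put
$$s=r+1,\qquad w=3dm,\qquad D=3d\,2^{\lceil(\log m)/r\rceil}.$$
Asymptotic notation in this appendix refers to $m\to\infty$ with $d,\varepsilon,r$ fixed. Call a $w\times w$ matrix *local* if it is block diagonal with respect to some partition of $[w]$ into *cells* of size $D$.

**Lemma 3.** *Given $a,b$, one can compute in polynomial time local matrices $A_1,\dots,A_s$ over $\mathbb F_q$ such that, for $A=A_s\cdots A_1$ and $x$ uniform in $\{0,\dots,B-1\}^w$,*
$$H(x\mid Ax)=d\,\Psi(a,b).$$
*The partitions and the positions of the zero rows do not depend on $a,b$. The set $[w]$ splits into $d$ tracks, on which every $A_j$ acts separately, and each cell has $D/d$ indices in each track.*

*Proof.* Each track holds one triple $(x_1,x_2,x_3)$. Let $\psi\in\mathbb F_q$ be a primitive $2m$-th root of unity. To evaluate a polynomial at all the roots $\psi^{2i+1}$ of $\theta^m+1$, multiply its $j$-th coefficient by $\psi^j$ and apply the Fourier transform of length $m$. Up to the order of the outputs, the radix-2 fast Fourier transform does this in $\log m$ rounds. Each round acts on pairs of positions that differ in one fixed binary digit.

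Collect the rounds into $r$ consecutive groups of at most $\lceil(\log m)/r\rceil$ rounds, absorbing the scaling into the first. After merging blocks if necessary, each group is block diagonal with blocks of size $D/(3d)$. Applying these maps to all $3d$ polynomials and merging corresponding blocks gives $A_1,\dots,A_r$.

The matrix $A_s$ uses the partition of $A_r$. In each track it replaces the values $(\xi_1,\xi_2,\xi_3)$ at a root $\omega$ by $(\xi_1+a(\omega)\xi_2+b(\omega)\xi_3,\,0,\,0)$. An element of $\mathcal R_q$ is determined by its values at the roots, so the claim follows. ∎

### A.3 Simulating the Map by a Block Model

Let $\lambda,\Lambda$ be positive integers and $M\ge2$ a power of two, all to be chosen as constants. Put $J=\lceil\log q/\log M\rceil$ and $P=w/D$. For large $m$ we have $J\log M\le2\log q$, and $DJ\le P$ because $r\ge3$.

There are layers $0,\dots,s+1$. Layer $j$ uses the partition of $A_j$ for $1\le j\le s$, and the two outer layers use that of $A_1$. Let $A_0$ be the identity. The template has three kinds of role.

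*Registers.* There is a register of rate $\lambda$ for each layer $j$ and each of its cells $\mathcal I$. Its content lies in $\{0,\dots,B-1\}^{\mathcal I}$ if $j=0$, lies in $\mathbb F_q^{\mathcal I}$ if $1\le j\le s$, and is the zero vector if $j=s+1$.

A *link* is a pair $(j,i)$ with $0\le j\le s$ and $i\in[w]$. Its *tail* and *head* are the registers in layers $j$ and $j+1$ whose cells contain $i$. A node with content $y$ has *value* $(A_jy)_i$ on the link if it belongs to the tail, and value $y_i$ if it belongs to the head. The former is well defined because $A_j$ is local. We write values as integers in $\{0,\dots,q-1\}$ with $J$ digits in base $M$.

*Relays.* A *test* consists of a link, a digit position and a shift $\sigma\in\mathbb Z_M$. Regard each test as an edge between the tail and the head of its link. This multigraph has $(s+1)wJM$ edges and maximum degree at most $2DJM$, so a greedy edge coloring uses at most $4DJM$ colors. Cutting up the color classes partitions the tests into matchings of size at most $DJ$. The number of matchings is at most
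$$(s+1)MP+4DJM\le(s+5)MP.$$

There is a relay of rate $\Lambda$ for each matching. Its content is one *mask* $\mu\in\mathbb Z_M$ for each of its tests. For each such test, the relay node is adjacent to the tail nodes whose relevant digit equals $\mu$, and to the head nodes whose relevant digit equals $\mu+\sigma$. These rules never conflict, since the tests form a matching.

*Hub.* The hub has a single possible content, and a hub node is adjacent to every other node in its copy. Put
$$C=2(s+2)\lambda+2(s+5)M\Lambda,\qquad n_0=CP,$$
and give the hub the remaining rate, which is at least $n_0/2$.

We have $R\le n_0$, and the roles and rates do not depend on $a,b$.

**Lemma 4.** *The constants $\lambda,M,\Lambda$ can be chosen, depending only on $s$, so that for all large $m$ and all $N$,*
$$\big|H(G_1\mid\mathsf L)-H_0+d\,\Psi(a,b)\big|\le\tfrac1{400}\,w\log q,$$
*where $H_0$ does not depend on $a,b$.*

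*Proof.* All nodes considered belong to copy 1, and all entropies are conditional on $\mathsf L$. Give each empty register one *phantom* node, with an independent uniform content and no edges. Let $Y$ list the contents of all register nodes, including phantoms. Then
$$H(G_1)=H_0-H(Y\mid G_1),\qquad H_0:=H(Y)+H(G_1\mid Y).$$
Given $Y$, different masks produce independent and disjoint groups of edge indicators. The entropy of one group is a function of the values on one link. These values are independent, and by Lemma 3 their laws do not depend on $a,b$, since a nonzero linear form in a uniform vector over $\mathbb F_q$ is uniform. So $H_0$ does not depend on $a,b$. It remains to compare $H(Y\mid G_1)$ with $H(x\mid Ax)$.

A *couple* is a link together with one tail node and one head node. The expected number of couples on a link is at most $(\lambda+1)^2\le4\lambda^2$. The expected number without a phantom is at most $\lambda^2$. The expected number with a phantom is at most
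$$2(\lambda+1)(1-\lambda/n)^{n-1}\le4\lambda e^{-\lambda/2}.$$
Let $U$ list, for every couple, the head value minus the tail value in $\mathbb F_q$. Let $V$ list, for every couple, the $J$ differences of corresponding digits modulo $M$. Both are functions of $Y$. We pass from $U$ to $V$ to $G_1$.

*Step 1: the differences in $\mathbb F_q$.* Using the layout, choose a representative node in each register. The contents of the representatives in layer $j$ form a vector $y_j\in\mathbb F_q^w$, where $x:=y_0$ is uniform in $\{0,\dots,B-1\}^w$ and $y_{s+1}=0$. Let $F_j$ list the differences between the other contents in layer $j$ and those of their representatives.

Every coordinate of a content is the value of that node on some link. Hence knowing $U$ is equivalent to knowing all the $F_j$ and the vectors $u_j=y_{j+1}-A_jy_j$ for $0\le j\le s$. In particular, $U$ and $x$ determine $Y$.

The variables $u_0,\dots,u_{s-1},F_1,\dots,F_s$ are jointly uniform and independent of the contents in layer 0. Given these variables, $u_s$ is equivalent to $Ax$, since
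$$-u_s=Ax+\sum_{j=0}^{s-1}A_s\cdots A_{j+1}u_j.$$
Thus $H(Y\mid U)=H(x\mid Ax,F_0)$.

Each coordinate of $F_0$ takes fewer than $2B$ values. Given $x$, the coordinates are independent and each is uniform on $B$ values. So $I(x;F_0)$ is at most the expected number of coordinates, which is at most $\lambda w$. As $Ax$ is a function of $x$, we have $I(x;F_0\mid Ax)\le I(x;F_0)$, and therefore
$$|H(Y\mid U)-H(x\mid Ax)|\le\lambda w.\tag{2}$$

*Step 2: the digits.* Consider one couple. A digit difference modulo $M$ leaves at most two possibilities for the integer difference of the digits. So the entries of $V$ leave at most $2^J$ possibilities for the entry of $U$.

Conversely, the entry of $U$ leaves at most two possibilities for the integer difference of the values. That integer and the $J-1$ borrows in the long subtraction determine the entries of $V$. Hence $H(U\mid V)$ and $H(V\mid U)$ are each at most $J$ times the expected number of couples, and
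$$|H(Y\mid U)-H(Y\mid V)|=|H(V)-H(U)|\le4\lambda^2(s+1)wJ.\tag{3}$$

*Step 3: the graph.* Suppose two outcomes of $Y$ give the same $V$. On each link and at each position, their digits differ by a shift common to all nodes. Applying that shift to the corresponding masks produces the same graph. So the law of $G_1$ given $Y$ depends only on $V$, and
$$H(Y\mid G_1)=H(Y\mid V)+H(V\mid G_1).$$

Call an entry of $V$ *exposed* if some relay node having a test for that link and position is adjacent to both nodes of the couple. The entry then equals the shift of the test. The graph and the layout determine which entries are exposed. Therefore $H(V\mid G_1)$ is at most $\log M$ times the expected number of unexposed entries.

Given the communities of two real nodes forming a couple, each of the other $n-2$ nodes exposes a given entry independently with probability $\Lambda/(Mn)$. Counting all entries that involve a phantom as unexposed, we obtain
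$$H(V\mid G_1)\le(s+1)wJ\log M\,\big(4\lambda e^{-\lambda/2}+\lambda^2e^{-\Lambda/(2M)}\big).\tag{4}$$

The sum of the bounds (2), (3) and (4), divided by $w\log q$, is at most
$$\frac{\lambda}{\log q}+2(s+1)\Big(4\lambda e^{-\lambda/2}+\frac{4\lambda^2}{\log M}+\lambda^2e^{-\Lambda/(2M)}\Big).$$
This is less than $1/400$ if we choose $\lambda$, then $M$, then $\Lambda$, and finally $m$ sufficiently large. ∎

### A.4 The Reduction

Put $\ell=(D/d)J\log M$ and $N=2^{\lceil\ell/\varepsilon\rceil}$, and write $G_{a,b}$ for the resulting graph. Since $\ell\ge m^{1/r}$ and $\log n_0=O(\log m)$, we have $\log n=(1+o(1))\ell/\varepsilon$. Hence, for large $m$,
$$\frac{\varepsilon d\,n\log n}{N}=(1+o(1))\,CwJ\log M\le3Cw\log q.\tag{5}$$

We first check the size of the model. If $d=1$, each role has at most $2^\ell$ contents, so $k\le NR\,2^\ell\le n^{1+\varepsilon}$.

For general $d$, split each content into $d$ independent parts with at most $2^\ell$ possibilities each. A register content is split by track, and a relay content into groups of at most $DJ/d$ masks. Assign to each pair (copy, role) an interval in the first latent coordinate, with length equal to its probability. Subdivide it equally to encode the first part. Given the role, encode each other part by equal subintervals of its own coordinate. For fixed copies and roles, the adjacency of two nodes depends on at most one part of each. The model is therefore generated by a $\{0,1\}$-valued box graphon on $[0,1]^d$ with at most $(NR\,2^\ell)^2\le n^{2+2\varepsilon}$ pieces.

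Next we bound $H(\Pi\mid G)$. Given $G$, we can specify $\Pi$ by naming a role for each node and a copy for each connected component. A copy containing a hub node is connected, so the expected number of components is at most $N+ne^{-n_0/4}\le3N$. Thus
$$H(\Pi\mid G)/N\le n_0\log n_0+3\log N=o(w\log q).$$
Lemmas 1 and 4 now give
$$\Big|\,2dm\log B+\frac{H(G_{0,0})-H(G_{a,b})}{N}-d\,\Psi(a,b)\Big|\le\Big(\frac1{200}+o(1)\Big)w\log q.$$

Let $c=1/(1200C)$, which depends only on $\delta$. Suppose a polynomial-time algorithm estimates the entropy within $c\varepsilon d\,n\log n$. Raise its success probability to $0.99$, and apply it to the models of $G_{0,0}$ and $G_{a,b}$. By (5), with probability at least $0.98$ we obtain $d\,\Psi(a,b)/(w\log q)$ within $1/100+o(1)$.

By Lemma 2, this ratio is at least $1/36$ if $b=az+z'$. If $a,b$ are uniform, it is $o(1)$ with probability at least $1-2^{-m}$. Comparing the estimate with $1/72$ therefore distinguishes the two cases with advantage greater than $1/2$. The running time is
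$$n^{O(1)}=2^{O(m^{1/r}\log m)},$$
which is at most $2^{m^\delta}$ for large $m$. This contradicts Assumption R. ∎

## Appendix B. Proof of Proposition 4

Problem 3 trivially reduces to problem 2.

To reduce problem 2 to problem 1, sample each label by comparing a uniform $\iota$-bit number with the partial sums of $v$. Sample each edge by comparing another such number with the relevant entry of $\Phi$. The result can be coupled with the SBM so that they differ with probability $\rho\le(nk+n^2)2^{-\iota}$. By Fano's inequality the two entropies differ by at most $h(\rho)+\rho\binom n2$, which is at most $1/2$ for a suitable $\iota=O(\log(nk))$.

Each edge depends on $3\iota$ bits, so it has a branching program of polynomial size. Proposition 2 converts the sampler into a cubic map. Estimating the entropy of two independent copies of that map within one bit gives the entropy of the sampler within $1/2$, as required.

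It remains to reduce problem 1 to problem 3. Write a coordinate of the cubic map as a sum of monomials $T_1+\dots+T_l$. As in [3], introduce new inputs $r_1,\dots,r_{l-1}$ and replace the coordinate by
$$(T_1+r_1,\ T_2+r_1+r_2,\ \dots,\ T_l+r_{l-1}).$$
Given the original input, this vector is uniform among those with the correct sum, so the entropy increases by exactly $l-1$. It therefore suffices to estimate $H(f)$ for a map $f$ on $t$ bits, each of whose outputs reads five positions. By adding unused inputs, we may assume that $t$ is large and that $f$ has at most $t$ outputs. Asymptotic notation now refers to $t\to\infty$.

### B.1 The Template

Let $K=t^{10}$. There is an *input role* for each $u\in[K]$, with rate $t/K$ and a bit as its content. Within a copy, let $S\subseteq[K]$ be the set of occupied input roles and $\nu$ the number of input nodes.

A *query* consists of distinct input roles $u_1,\dots,u_\kappa$, a function $g:\mathbb F_2^\kappa\to\mathbb F_2$, and a monotone condition on $S$. There are two kinds.

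- For each output $g$ of $f$, reading positions $i_1<\dots<i_5$, and each choice of $u_1<\dots<u_5$, there is an *output query*. Its condition is that, for every $l$,
$$u_l\in S,\qquad|S\cap[1,u_l]|\ge i_l,\qquad|S\cap[u_l,K]|\ge t+1-i_l.$$
- For each $u$ there is an *overflow query*, with $\kappa=1$ and $g$ the identity. Its condition is that $u\in S$ and $|S|>t$.

We discard queries whose condition can never hold. If $|S|<t$, no condition holds. If $|S|=t$, the condition of an output query holds exactly when each $u_l$ is the $i_l$-th smallest element of $S$.

Sorting networks of logarithmic depth can be constructed in polynomial time [2], and unfolding them gives monotone formulae of polynomial size for threshold functions. Replace conjunctions by series connections and disjunctions by parallel connections. Each condition then becomes a loopless multigraph with a source, a sink, and edges labeled by elements of $[K]$. The condition holds exactly when the edges with labels in $S$ connect the source to the sink.

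Each query has its own *gadget*, made of the following roles, each of rate $t$. We specify edges by giving their indicators in $\mathbb F_2$.

- There is a *junction* for each vertex of the multigraph. Its content is a bit $y$, which is fixed to 0 at the source.
- There is a *switch* for each edge. Its content is a pair of bits $(z,z')$, one facing each end. Its indicator with a node of content $y$ is $z+y$ at the first end and $z'+y$ at the second. Its indicator with an input node whose role is the label of the edge is $z+z'$.
- There is one *probe*, with content $(\alpha,\xi,z)\in(\mathbb F_2^\kappa)^3$. Its indicator with an input node of role $u_l$ and content $x_l$ is $\alpha_lx_l+z_l$. Its indicator with a sink node of content $y$ is
$$y+\textstyle\sum_lz_l+\langle\alpha,\xi\rangle+g(\xi).$$

Finally there is an *anchor* role with a single possible content. Number the roles $1,\dots,R$, with the anchor last. A node of role $j$ is joined to each anchor node in its copy with probability $j/R$. Put
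$$n_0=(tR)^3,\qquad N=n_0^{\lceil2/\varepsilon\rceil},$$
and give the anchor the remaining rate, which is at least $n_0-tR$. The model can be written down in polynomial time, and $k\le2^{15}RN\le n$.

Write $G^f$ for its random graph. Write $G^0$ for the graph obtained when the function in every output query is replaced by zero. The two models have the same roles and rates.

### B.2 The Entropy of the Template

**Lemma 5.** *In both models, $H(\Pi\mid G)\le2$ for large $t$.*

*Proof.* Given its community, a node of role $j$ has a binomial degree whose mean is at most $n_0$ and is within $tR+1$ of $jn_0/R$. By the Chernoff bound, the degree deviates from its mean by $n_0/(4R)$ or more with probability at most $2e^{-n_0/(48R^2)}$. Outside this event the degree determines the role.

A node has no anchor neighbor with probability at most $e^{-n_0/(4R)}$, and the anchor nodes of a copy form a clique. So, except with probability $e^{-\Omega(t)}$, the degrees give all the roles and the connected components give the partition. Since $n$ is polynomial in $t$, Fano's inequality proves the claim. ∎

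Call a layout *simple* if no input role has two nodes in copy 1. The probability that the layout is simple and $\nu=t$ is
$$\pi=\binom nt\Big(\frac tn\Big)^t\Big(1-\frac tn\Big)^{n-t}\prod_{i<t}\Big(1-\frac iK\Big).$$
It can be computed in polynomial time, and $\pi=\Omega(t^{-1/2})$ by Stirling's formula.

**Lemma 6.** $H(G_1^f\mid\mathsf L)-H(G_1^0\mid\mathsf L)=\pi H(f)+O(1/t)$.

*Proof.* Given the layout, the edges at anchor nodes are independent of everything else and have the same law in both models. We therefore ignore them.

Fix a simple layout and let $x$ list the contents of the input nodes. For a given query, let $\bar x_l$ be the content of the node of role $u_l$, or 0 if there is no such node. For a probe node put
$$z_l^*=\alpha_l\bar x_l+z_l,\qquad\gamma=\langle\alpha,\bar x+\xi\rangle+g(\xi)+g(\bar x).$$
Its indicators are $z_l^*$ with the input nodes and $y+\sum_lz_l^*+\gamma+g(\bar x)$ with the sink nodes. Given $x$, the vector $z^*$ is uniform and independent of $\gamma$. The bit $\gamma$ is zero when $\xi=\bar x$ and is uniform for any other value of $\xi$. Thus $\Pr(\gamma=1)=(1-2^{-\kappa})/2$, whatever $x$ and $g$ are.

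Given $x$, the gadgets are therefore independent, and the vector of edge indicators of a gadget has the law of
$$\mathcal E+g(\bar x)\mathbf e.\tag{6}$$
Here $\mathbf e$ marks the pairs formed by a probe node and a sink node, and the law of $\mathcal E$ depends on neither $x$ nor $g$. In particular, $H(G_1\mid x)$ is the same in the two models, and we need only compare the values of $I(x;G_1)$.

Suppose the condition of a query fails. The set $\mathcal K$ of junctions connected to the sink by edges with labels in $S$ then excludes the source. Flip the content of every node of a junction in $\mathcal K$, and flip every switch bit facing such a junction. This preserves the law of the contents and all indicators between switches and junctions. It also preserves those between switches and input nodes, because a switch with label in $S$ has both or neither of its bits flipped. Its only effect on the graph is to add $\mathbf e$. Hence the law of (6) does not depend on $g(\bar x)$.

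Let $Z$ list $g(\bar x)$ over the queries whose condition holds. We have shown that the law of $G_1$ given $x$ depends only on $Z$, so
$$I(x;G_1)=H(Z)-H(Z\mid G_1).$$

Now suppose the condition of a query holds and all roles of its gadget are occupied. For a switch node with label in $S$, the sum of its indicators with an input node and with one node at each end is the sum of those two junction contents. Following a path from the source reveals the content of a sink node. Each probe node then reveals an independent copy of $g(\bar x)+\gamma$, where $\Pr(\gamma=1)\le1/2-1/64$.

Except with probability $e^{-\Omega(t)}$, every gadget role has at least $t/2$ nodes. On simple layouts with this property, majority votes recover all of $Z$ except with probability $e^{-\Omega(t)}$. There are polynomially many queries, so by Fano's inequality the term $H(Z\mid G_1)$ contributes $e^{-\Omega(t)}$ to the average over simple layouts.

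If $\nu<t$, then $Z$ is empty in both models. If $\nu>t$, then $Z$ determines $x$ in both models, so $H(Z)=\nu$. If $\nu=t$ and $x$ is listed in order of roles, then $Z=f(x)$ in the first model and $Z=0$ in the second. Simple layouts therefore contribute $\pi H(f)+O(e^{-\Omega(t)})$ to the difference.

Finally, fix a layout that is not simple. Call a probe node of an output query *active* if all five of its input roles are occupied. For an inactive probe node, choose an unoccupied role $u_l$ and replace $z_l$ by $z_l+g(\xi)$. This preserves the law of its content and turns its edges in one model into its edges in the other. Under this coupling, either graph is determined by the other together with one bit $g(\xi)$ for each active probe node. So the two entropies differ by at most the number of active probe nodes.

At most $t\nu^5$ output queries have all their input roles occupied. Given the input nodes and their roles, each probe role has at most $2t$ nodes in expectation. Given $\nu$, the layout fails to be simple with probability at most $\nu^2/K$. Since $\nu$ is binomial with mean $t$, these layouts contribute at most $2t^2\,\mathbb E[\nu^7]/K=O(1/t)$ in absolute value. ∎

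By Lemmas 1, 5 and 6,
$$H(G^f)-H(G^0)=N\big(\pi H(f)+O(1/t)\big).$$
Our choice of $N$ gives $n^{1-\varepsilon}\le n/N^\varepsilon\le N/n_0$. Estimate both entropies within $n^{1-\varepsilon}$, subtract, and divide by $N\pi$. The result is within $O(t^{-1/2})$ of $H(f)$, which is less than one bit for large $t$. This reduces problem 1 to problem 3, and completeness follows from Proposition 2. ∎
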